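# Structural Capacity: The Optimal Width of Gated FFN Expansions on Arbitrary Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A language model can store corrections by adding gated channels to a feed-forward network (FFN). Zhang et al. proved that $n$ channels fit arbitrary targets at any $n$ nonzero inputs in $\mathbb R^d$ that are distinct up to sign. Under the same hypotheses and for the same activations, we determine the least sufficient width asymptotically for every input set $X$. As $d\to\infty$ and $n/d^2\to\infty$, it equals
$$(1+o(1))\max_{A\ne0}\frac{d\,|X\cap A|}{d+2\dim A-1},$$
where $A$ ranges over linear subspaces. Interpolation is exact, and neither the inputs nor the targets need be generic. The optimal width is $(1/3+o(1))n$ for well-spread inputs. The earlier bound $n$ is asymptotically tight exactly when almost all inputs lie in a subspace of dimension $o(d)$.

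## 1 Introduction

Every channel added to a deployed model must be stored and evaluated, so it matters how many channels a given set of corrections requires. In Cortex, Zhang et al. [1] retain the effect of a context by appending gated channels to an FFN, an update they call a *Structural expansion*. Their interpolation theorem [1, Theorem A.2] shows that one channel per input is enough.

Their construction fits the targets through the down projection alone. Each channel also has an up vector and a gate vector, so counting parameters suggests that $n/3$ channels might suffice. Two obstacles stand in the way. Hidden states need not be generic, and inputs in a subspace see only part of each up and gate vector. Moreover, a full-rank Jacobian gives only an open set of targets, and the usual way to reach all targets doubles the width [2, 4, 5].

We show that concentration in subspaces is the only obstruction to leading order. The construction answers three questions. **1)** *Where should it be anchored?* We isolate a low-dimensional core, outside which every large set of inputs has a usable structure. **2)** *What can nearby channels span?* A cluster of about $d$ channels supplies a whole tangent space together with about $d$ higher derivatives. **3)** *How can all targets be written?* We make the total output vanish at a point where its Jacobian is onto.

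Our **contributions** are: **1)** We determine the leading term of the optimal width for every input set allowed in [1] (Theorem 4.1). **2)** We characterize when width $n$ is asymptotically optimal and when $n/3$ suffices (Corollary 4.2). **3)** We give an explicit bound for well-spread inputs in every dimension (Corollary 4.3).

## 2 Problem Formulation

**Notation.** Fix $\eta>0$ and $\zeta\ge0$, and put
$$p(s)=\eta s+\zeta s^3,\qquad \sigma(s)=(1+e^{-s})^{-1},\qquad \varphi(s)=s\,\sigma(p(s)).$$
This is the family of [1], which contains SiLU and tanh-approximate GELU. An expansion of width $k$ is a map
$$R(u)=\sum_{j=1}^k v_j\,a_j(u)\,\varphi(g_j(u)),$$
with *output vectors* $v_j\in\mathbb R^d$ and linear *up* and *gate* forms $a_j,g_j$ on $\mathbb R^d$. The *feature* of a channel is the vector of values $a(u_i)\varphi(g(u_i))$ at the inputs. The *generic rank* of an analytic matrix function is its maximal rank, which is attained on a dense open set of full measure.

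**Interpolation width.** A set $X=\{u_1,\dots,u_n\}$ is *admissible* if $u_i\ne0$ and $u_i\ne\pm u_j$ for $i\ne j$. Let $k(X)$ be the least width at which the equations $R(u_i)=\delta_i$ are solvable for all $\delta_1,\dots,\delta_n\in\mathbb R^d$.

Fix a linear form $b$ for which the numbers $b_i=b(u_i)$ are nonzero and have distinct absolute values. The key step in [1] is that
$$\text{the functions } \lambda\mapsto\varphi(\lambda b_i),\quad 1\le i\le n,\ \text{ are linearly independent.}\tag{1}$$
Indeed, for $\lambda>0$ they equal $\lambda\max(b_i,0)-\lambda|b_i|\sigma(-p(\lambda|b_i|))$, and the second terms decay at different rates. It follows that $k(X)\le n$.

**Subspace load.** With $A$ ranging over the nonzero subspaces of $\mathbb R^d$, define
$$\rho(X)=\max_A\frac{d\,|X\cap A|}{d+2\dim A-1}.$$
Then $n/3\le\rho(X)\le n$.

**Proposition 2.1 (Lower bound).** *If $k<\rho(X)$, the targets realizable at width $k$ form a null set. In particular, $k(X)\ge\rho(X)$.*

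*Proof.* Let $A$ attain the maximum. The outputs on $X\cap A$ depend only on the triples $(v_j,a_j|_A,g_j|_A)$. After rescaling $v_j$, we may assume that $a_j|_A$ has norm one. These parameters form a manifold of dimension $k(d+2\dim A-1)<d|X\cap A|$, so its image under a smooth map is null. ∎

## 3 Constructing Near-Optimal Expansions

The construction is relative to a proper subspace $F\subset\mathbb R^d$, called the *core*. Write
$$n_0=|X\cap F|,\qquad I=\{i:u_i\notin F\},\qquad V=\mathbb R^d/F,\qquad \Theta=V^*\times V^*.$$
We identify $V^*$ with the forms vanishing on $F$, and write $\bar u_i$ for the image of $u_i$ in $V$. A *line* is a one-dimensional subspace. An index $i\in I$ lies on the line spanned by $\bar u_i$.

Let $1/\varepsilon\ge4$ be an integer, and set $r=2^{10}\varepsilon^{-6}$ and $m=r/\varepsilon$. Where indicated, we assume
$$\varepsilon^5d\ge128\,m^r,\qquad \varepsilon n\ge rm\,d^2.\tag{2}$$

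### 3.1 Where to Anchor: A Low-Dimensional Core

**Motivation.** Higher derivatives will be useful when many independent lines each carry several inputs, or when the inputs have many different directions. A suitable core forces one of these alternatives.

**Proposition 3.1 (Choice of core).** *Assume (2). There is a core with $\dim F\le2\varepsilon d$ such that every $S\subset I$ with $|S|\ge4\varepsilon n$ satisfies one of the following, for some integer $w\ge\varepsilon^5d/128$.*

*(a) There are $w$ linearly independent lines in $V$, each carrying at least $r$ indices of $S$.*

*(b) There are disjoint sets $B_1,\dots,B_r\subset S$ of size $w$ such that $(\bar u_i)_{i\in B_\kappa\cup B_{\kappa'}}$ is linearly independent for all $\kappa,\kappa'$.*

*Proof.* For a subspace $A\subset\mathbb R^d$, let $H(A)$ consist of the indices $i$ such that either $u_i\in A$, or $(A+\mathbb Ru_i)\setminus A$ contains at least $m$ inputs. This set grows with $A$. Choose $F$ to maximize
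$$|X\cap F|+|H(F)|-\frac{n}{\varepsilon d}\dim F.$$
Comparison with the zero subspace gives $\dim F\le2\varepsilon d$. For $A\supset F$, maximality gives
$$(|X\cap A|-n_0)+|H(A)\setminus H(F)|\le\frac{n}{\varepsilon d}\dim(A/F).\tag{3}$$

Suppose first that $|S\cap H(F)|\ge2\varepsilon n$. These indices lie on at most $n/m$ lines. The lines carrying fewer than $r$ of them account for at most $rn/m=\varepsilon n$ indices. By (3), the other lines span dimension at least $\varepsilon^2d$. This gives (a).

Otherwise $|S\setminus H(F)|\ge2\varepsilon n$. In a quotient of $\mathbb R^d$, call a line *occupied* if it is spanned by the image of some $u_i$ with $i\in S$. Call a subspace of dimension $D\ge1$ *rich* if it contains at least $rD^2$ occupied lines. Starting from $A_0=F$, let $A_{j+1}/A_j$ be a rich subspace of least dimension in $\mathbb R^d/A_j$, for as long as one exists.

Modulo the final subspace $A$ there are fewer than $rd^2$ occupied lines. Hence $|S\setminus H(A)|\le rd^2m\le\varepsilon n$. Thus $|H(A)\setminus H(F)|\ge\varepsilon n$, and (3) gives $\dim(A/F)\ge\varepsilon^2d$.

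In a step $A_{j+1}/A_j$ of dimension $D$, we select $r$ disjoint families of occupied lines, any two of which have independent union. Each family will have size
$$w_D=\max\bigl(1,\lfloor D/(2\sqrt r)\rfloor\bigr)\ge D/(4\sqrt r).$$
If $w_D=1$, any $r$ distinct occupied lines will do. Otherwise, add lines one at a time. A new line must avoid $r-1$ subspaces of dimension less than $2w_D<D$. By minimality, each contains fewer than $r(2w_D)^2\le D^2$ occupied lines, so a choice is always available.

Represent each selected line by an index of $S$, and let $B_\kappa$ be the union of the $\kappa$-th families over all steps. Independence in every $A_{j+1}/A_j$ implies independence in $V$. This gives (b), with $w\ge\varepsilon^2d/(4\sqrt r)=\varepsilon^5d/128$. ∎

### 3.2 What to Span: Tangent Spaces and Higher Derivatives

**Motivation.** Mixed finite differences of $(m+1)^j$ nearby channels approximate $m^j$ derivatives of order $j$. Each difference uses one channel that occurs in no other difference, and moving that channel adds an arbitrary tangent vector. For $m\gg j$, almost every channel therefore contributes both a higher derivative and a free tangent vector.

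**Clusters.** A *grid* of order $j\ge1$ and side $m'$ is an array of forms $h_{\kappa,\ell}\in V^*$, with $\kappa\in[j]$ and $\ell\in[m']$. Its *cost* is $(m'+1)^j$. Its *slots* are the tuples $t\in[m']^j$. Slot $t$ carries the operator
$$\partial_t=\partial_{h_{1,t_1}}\cdots\partial_{h_{j,t_j}},$$
which acts on the variable $g$ of $(a,g)\in\Theta$.

A *cluster* consists of a center $\theta\in\Theta$ and finitely many grids with at least $d$ slots in total. Costs add. A *basic* cluster has one grid, of order $1$ and side $d$, all of whose forms are zero. It costs $d+1$.

For a list of clusters and an analytic map $f:\Theta\to\mathbb R^I$, let $W_f$ be the span of the tangent spaces $\operatorname{im}df(\theta)$ at the centers and the *slot vectors* $\partial_tf(\theta)$.

Let $\beta_i$ be the leading coefficient of $\lambda\mapsto p(\lambda b_i)$. The numbers $|\beta_i|$ are distinct. We estimate spans for the auxiliary map
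$$y_i(a,g)=a(u_i)\,g(u_i)\,\sigma\bigl(p(g(u_i))+\beta_i\bigr),\qquad i\in I,$$
and return to actual channels in §3.3. The *deficit* of a list is the codimension of $W_y$ in $\mathbb R^I$.

The next lemma, proved in Appendix A, reduces rank estimates in an arbitrary quotient of $\mathbb R^I$ to estimates on a subset of the inputs.

**Lemma 3.2 (Exponential model).** *For every core and every subspace $C\subset\mathbb R^I$, there are a set $S\subset I$ with $|S|\ge\dim C-d^2$, vectors $c^i\in C$, and functions*
$$\mu_i(a,g)=a(x_i)\,g(x_i)\,e^{-P_i(g(x_i))},\qquad i\in S,$$
*with the following properties.*

*(i) The vector $x_i$ spans the line of $\bar u_i$, and $P_i$ is a polynomial with $P_i(0)=0<P_i'(0)$. Distinct indices on one line have equal $x_i$ and different $P_i$.*

*(ii) For every finite list of constant-coefficient differential operators $\mathcal D_\kappa$ on $\Theta$, the generic rank of $(c^i\cdot\mathcal D_\kappa y)_{i,\kappa}$ is at least that of $(\mathcal D_\kappa\mu_i)_{i,\kappa}$.*

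*(iii) There is a subspace $E\subset V$, containing $x_i$ for all but at most $d^2$ indices of $S$, such that the Jacobian of $(\mu_i)_{i\in S}$ has generic rank at least $2\dim E$.*

The tangent spaces are handled by the stationarity argument of Ådlandsvik [7], in the exchange form given in [8].

**Proposition 3.3 (Tangent spaces).** *For every core and every integer $q\ge1$, some list of $q+2d$ basic clusters has deficit at most*
$$2d^2+\max_{A\supset F}\bigl(|X\cap A|-n_0-2q\dim(A/F)\bigr).$$

*Proof.* Choose a dense sequence $\theta_1,\theta_2,\dots$ in $\Theta$ such that, for every $j$, any $j$ of the spaces $T_l=\operatorname{im}dy(\theta_l)$ span the generic dimension $N_j$. Independent Gaussian points have these properties almost surely. Put $T_J=\sum_{l\in J}T_l$ and $e_j=N_j-N_{j-1}$. For $l\notin J$,
$$\dim(T_l\cap T_J)=N_1-e_{|J|+1}.$$
Thus the integers $e_j\in[0,2d]$ are nonincreasing, and $e_j=e_{j+1}$ for some $j\in[q,q+2d]$. Fix this $j$.

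If $|J|=j-1$ and $l\notin J$, adding an index other than $l$ to $J$ does not change $T_l\cap T_J$. Exchanging indices one at a time shows that this intersection is a space $K_l$ independent of $J$.

Let $K=\sum_lK_l$. Every $T_J$ with $|J|=j-1$ contains $K$. Consequently $T_l\cap K=K_l$, and each $T_l$ has dimension $e_j$ modulo $K$. The sum of $T_1,\dots,T_j$ is direct modulo $K$: in any relation, the $l$-th term lies in the sum of the other $j-1$ spaces, and hence in $K_l$.

With $C=K^\perp$, the basic clusters at $\theta_1,\dots,\theta_{q+2d}$ therefore have deficit at most $\dim C-qe_j$. By density, $e_j$ is the generic rank of $dy$ modulo $K$. Apply Lemma 3.2, and let $A$ be the preimage of $E$ in $\mathbb R^d$. Then $e_j\ge2\dim(A/F)$ and $\dim C\le|X\cap A|-n_0+2d^2$. ∎

**Proposition 3.4 (Higher derivatives).** *Assume (2), and use the core of Proposition 3.1. Let $U\subset\mathbb R^I$ have codimension at least $5\varepsilon n$. Every $\theta$ in some dense open set is the center of a cluster of cost at most $(1+4\varepsilon)d$ whose slot vectors span at least $(1-\varepsilon)d$ dimensions modulo $U+\operatorname{im}dy(\theta)$.*

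*Proof.* Apply Lemma 3.2 to $C=U^\perp$. Then $|S|\ge4\varepsilon n$, so Proposition 3.1 applies, with $w\ge m^r$ by (2). Round $w$ down to a multiple of $m^r$. We still have $w\ge\varepsilon^5d/256$, so $rw\ge4d/\varepsilon$. With $\phi_i(s)=se^{-P_i(s)}$, a slot of order $j$ satisfies
$$\partial_t\mu_i=a(x_i)\,\phi_i^{(j)}(g(x_i))\prod_{\kappa=1}^jh_{\kappa,t_\kappa}(x_i).\tag{4}$$
We construct grids of side $m$ and order at most $r$, with $rw$ slots in total, for which this matrix has generic rank $rw$.

*Case (a).* Keep $r$ indices on each of the $w$ lines. For each $j\in[r]$, split the lines into batches of size $m^j$, and label each batch by $[m]^j$. For one batch, let $h_{\kappa,\ell}$ take the value $\mathbf 1\{t_\kappa=\ell\}$ at the generator labeled $t$, and vanish on the selected lines outside the batch. The product in (4) is then the indicator of one selected line.

The matrix is thus block diagonal, with one block per line. Each block is $a(x_i)$ times the Wronskian matrix of the $r$ functions $\phi_i'$ on that line. These analytic functions are linearly independent, because their exponents have nonconstant differences. Hence the blocks are generically invertible.

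*Case (b).* Split each $B_\kappa$ into batches labeled by $[m]^r$. For a batch $B$, let $h_{\kappa,\ell}$ take the value $\mathbf 1\{t_\kappa=\ell\}$ at the $x_i$ labeled $t$, and vanish on $B_\kappa\setminus B$. This is possible because the vectors indexed by $B\cup B_\kappa$ are independent. On $\bigcup_\kappa B_\kappa$, the product in (4) is the indicator of one index. The matrix is diagonal with generically nonzero entries.

By Lemma 3.2(ii), the $rw$ vectors $\partial_ty(\theta)$ are independent modulo $U$ on a dense open set. Each grid has at most $m^r\le\varepsilon d$ slots. We can therefore form $2/\varepsilon$ disjoint groups of grids, each with between $d$ and $(1+\varepsilon)d$ slots.

The spans of these groups form a direct sum in $\mathbb R^I/U$, where the image of $dy(\theta)$ has dimension at most $2d$. One span therefore meets that image in dimension at most $\varepsilon d$. Its group is the required cluster, since it costs at most $(1+1/m)^r(1+\varepsilon)d\le(1+4\varepsilon)d$. ∎

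### 3.3 How to Write: Exact Interpolation from a Regular Zero

**Motivation.** A *regular zero* of a smooth map is a zero at which its differential is onto. Regular zeros persist under $C^1$-small perturbations. If the map from parameters to outputs has one, its image contains a neighborhood of zero, and scaling the output vectors reaches every target.

**Proposition 3.5 (Realization).** *For any core, suppose that a list of clusters has total cost $M$ and deficit $\Delta$, and contains at least $\lceil n_0/d\rceil+1$ basic clusters. Then $k(X)\le M+\Delta+d$.*

*Proof.* **Step 1: actual channels.** For $\lambda\in\mathbb R$ and $(a,g)\in\Theta$, the channel with up form $a$ and gate $\lambda b+g$ vanishes on $F$. Its feature outside $F$ is
$$z_i(a,g)=a(u_i)\,\varphi(\lambda b_i+g(u_i)),\qquad i\in I.$$
Appendix A.3 shows that $\dim W_z\ge\dim W_y$ for all $\lambda$ outside a discrete set. By (1), the Wronskian of the functions $f_i(\lambda)=b_i\varphi(\lambda b_i)$, $u_i\in F$, is also nonzero outside a discrete set. Fix $\lambda$ with both properties. Let $T$ be the sum of the tangent spaces of $z$ at the centers.

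**Step 2: finite differences.** Consider a grid of order $j$ centered at $\theta$, and give each slot a variable $\xi_t\in\Theta$. For $J\subset[j]$, put
$$\theta_{t,J}=\theta+\tau\Bigl(0,\sum_{\kappa\in J}h_{\kappa,t_\kappa}\Bigr)+\mathbf 1\{J=[j]\}\,\tau^j\xi_t.$$
This point depends only on $(J,t|_J)$, and the number of such pairs is the cost of the grid. By Taylor's formula,
$$Z_t(\tau,\xi_t)=\tau^{-j}\sum_{J\subset[j]}(-1)^{j-|J|}z(\theta_{t,J})$$
extends analytically to $\tau=0$, with value $\partial_tz(\theta)+dz(\theta)\xi_t$.

Add $\Delta+d$ further channels with up forms in $V^*$ and unrestricted gates. By (1), the features of such channels span $\mathbb R^I$. For a generic choice, their features $o_\ell$, the slot vectors, and $T$ therefore span $\mathbb R^I$ even after any $d$ slot vectors are deleted. Define
$$\Psi_\tau=\sum_tv_t\otimes Z_t(\tau,\xi_t)+\sum_\ell v'_\ell\otimes o_\ell\ \in\ \mathbb R^d\otimes\mathbb R^I,$$
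where $t$ now runs over all slots of all clusters. For $\tau\ne0$, this is the output on $I$ of an expansion of width $M+\Delta+d$ whose channels all vanish on $F$.

**Step 3: a regular zero outside the core.** Reserve $\lceil n_0/d\rceil+1$ basic clusters, and number their slots $1,\dots,N$. Then $N\ge n_0+d$. Let $\Lambda_0\subset\mathbb R^N$ consist of the value vectors, at $1,\dots,N$, of polynomials of degree less than $n_0$.

By the Vandermonde determinant, any $d$ coordinates of a vector in $\Lambda_0^\perp$ can be prescribed. A generic matrix $[v_1,\dots,v_N]$ with rows in $\Lambda_0^\perp$ therefore assigns a basis of $\mathbb R^d$ to each reserved cluster. Fix such a matrix.

For the remaining output vectors, consider the linear condition
$$\sum_tv_t\otimes\partial_tz(\theta)+\sum_\ell v'_\ell\otimes o_\ell\in\mathbb R^d\otimes T,\tag{5}$$
where each slot is evaluated at its own center. Reserved slots contribute zero. By the deletion property in Step 2, any $d$ unreserved $v_t$ can be prescribed in a solution. In a generic solution, the output vectors of every cluster therefore span $\mathbb R^d$.

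For this choice, the linear map $\xi\mapsto\sum_tv_t\otimes dz(\theta)\xi_t$ is onto $\mathbb R^d\otimes T$. By (5), some $\xi$ gives $\Psi_0=0$. This zero is regular as a function of $\xi$ and the unreserved output vectors: the former variables cover $\mathbb R^d\otimes T$, and the latter cover the quotient. Fix a small $\tau\ne0$ for which $\Psi_\tau$ still has a regular zero in these variables.

**Step 4: the core.** Each reserved slot $t$ has its own channel $\theta_{t,\{1\}}$, with output vector $v_t/\tau$. For small $\omega\ne0$, add $\omega b$ to its up form and $\omega tb$ to its gate. Its feature at $u_i\in F$ becomes $\omega f_i(\lambda+\omega t)$, which does not depend on $\xi$. Put
$$\Lambda_\omega=\operatorname{span}\bigl\{(f_i(\lambda+\omega t))_{t\le N}:u_i\in F\bigr\}.$$
The Wronskian at $\lambda$ is nonzero, so the functions $s\mapsto f_i(\lambda+s)$ span a space with a basis $s^j+O(s^{n_0})$, $0\le j<n_0$. Thus $\dim\Lambda_\omega=n_0$ for small $\omega$, and $\Lambda_\omega\to\Lambda_0$.

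Project the rows of $[v_1,\dots,v_N]/\tau$ orthogonally onto $\Lambda_\omega^\perp$, and use the resulting columns as the output vectors of these $N$ channels. The output on $X\cap F$ is now zero for all values of the variables of Step 3. On $I$, the modification tends to zero locally in $C^1$ as $\omega\to0$, so the regular zero persists.

At this point the output vanishes on all of $X$. The variables of Step 3 produce every first-order change on $I$ and no change on $X\cap F$. The output vectors of the $N$ modified channels produce every change on $X\cap F$, because $\dim\Lambda_\omega=n_0$. Hence the full output map has a regular zero. ∎

## 4 Optimal Width and Its Consequences

**Theorem 4.1 (Optimal finite-set interpolation).** *For every $\epsilon>0$ there is a constant $C_\epsilon$ such that, for all $d\ge C_\epsilon$, all $\eta>0$ and $\zeta\ge0$, and every admissible $X\subset\mathbb R^d$,*
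$$\rho(X)\le k(X)\le(1+\epsilon)\,\rho(X)+C_\epsilon d^2.$$
*In particular, $k(X)/\rho(X)\to1$ uniformly over admissible sets as $d\to\infty$ and $n/d^2\to\infty$.*

*Proof.* The lower bound is Proposition 2.1. Choose $\varepsilon\le\epsilon/48$ as in §3, and take $d$ large enough for the first inequality in (2). If the second fails, then $k(X)\le n<(rm/\varepsilon)d^2$, which suffices. We may therefore assume (2) and use the core of Proposition 3.1.

Write $\rho=\rho(X)$, $\rho'=(1+4\varepsilon)\rho$ and $q=\lceil\rho'/d\rceil$. For $A\supset F$,
$$|X\cap A|\le\frac\rho d\bigl(d+2\dim F+2\dim(A/F)\bigr)\le\rho'+2q\dim(A/F).$$
In particular $n_0\le\rho'$. Proposition 3.3 gives $q+2d$ basic clusters with deficit at most $\rho'-n_0+2d^2$. Set aside $\lceil n_0/d\rceil+1$ of them. At least $(\rho'-n_0)/d$ remain.

While the deficit exceeds $5\varepsilon n$, replace one remaining basic cluster as follows. Let $U$ be the space $W_y$ of all the other clusters. Move the center slightly into the dense set of Proposition 3.4. By lower semicontinuity of rank, this does not decrease $\dim(U+\operatorname{im}dy(\theta))$. Then use the cluster supplied by that proposition. The deficit falls by at least $(1-\varepsilon)d$.

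If all remaining clusters are replaced, the deficit is at most $\varepsilon\rho'+2d^2\le4\varepsilon n$. The process therefore always ends with deficit at most $5\varepsilon n$. Every cluster costs at most $(1+4\varepsilon)d$. Proposition 3.5, with $d^2\le\varepsilon n$ and $n\le3\rho$, gives
$$k(X)\le(1+4\varepsilon)(\rho'+3d^2)+5\varepsilon n+d\le\bigl[(1+4\varepsilon)(1+13\varepsilon)+18\varepsilon\bigr]\rho\le(1+48\varepsilon)\rho.\qquad∎$$

**Corollary 4.2 (The extreme cases).** *Let $d\to\infty$ and $n/d^2\to\infty$.*

*(a) We have $k(X)=(1/3+o(1))n$ if and only if, uniformly over subspaces $A$,*
$$|X\cap A|\le(1+o(1))\,\frac n3\Bigl(1+\frac{2\dim A}d\Bigr).$$

*(b) We have $k(X)=(1-o(1))n$ if and only if a subspace of dimension $o(d)$ contains $(1-o(1))n$ inputs.*

*Proof.* By Theorem 4.1 we may replace $k(X)$ by $\rho(X)$. Both statements then follow from its definition. ∎

Call $X$ *well spread* if $|X\cap A|\le n\dim A/d$ for every subspace $A$. This holds when $n\ge d$ and every $d$ inputs are independent. Part (a) covers all such sets. It also covers sets in which a third of the inputs are collinear and the rest are well spread.

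**Corollary 4.3 (Every dimension).** *Every admissible, well-spread set satisfies*
$$k(X)\le\frac{d+1}{2d}\,n+(2d+1)^2.$$

*Proof.* Take $F=0$ and $q=\lceil n/(2d)\rceil$. Proposition 3.3 gives deficit at most $2d^2$. Proposition 3.5 then gives $k(X)\le(d+1)(q+2d)+2d^2+d$. ∎

**Matching model outputs.** Corollary A.3 of [1] matches a teacher's next-token distributions on finitely many states by expanding the final FFN. Its proof uses only interpolation of arbitrary targets, so it holds with the widths above in place of $n$.

## 5 Related Work

**Interpolation and memory capacity.** The closest result is the bound $k(X)\le n$ of Zhang et al. [1], from which we take the setting and fact (1). Madden and Thrampoulidis [2] determine the capacity of ungated two-layer networks within a factor of about two, for scalar outputs and generic inputs. Proposition 2.1 applies the standard dimension count, also used there, to each subspace.

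Dugan et al. [3] interpolate vector targets at generic inputs by stacking one gated network per output coordinate, each with $O(n)$ parameters. Garcia et al. [13] obtain order-optimal fact storage under a decoding criterion. Dirksen, Finke and Genzel [14] give instance-dependent sufficient sizes for classification. Theorem 4.1 gives the leading constant for exact interpolation on each individual input set.

**Generic and maximal rank.** Passing from an open set of targets to all targets by doubling appears in [2, 4] for networks and in [5] for tensors. Buczyński and Michałek [6] remove this loss asymptotically for three-way tensors through regular decompositions of zero. Section 3.3 uses the same principle, with a construction for gated channels. Obtaining derivatives from colliding points is standard in the study of border rank [12].

**Dimensions of sums of tangent spaces.** The stationarity argument is due to Ådlandsvik [7]. It was found independently by Nenashev and generalized by Blomenhofer and Casarotti; see [8]. Our passage to dominant exponentials is in the spirit of tropical methods for secant dimensions [11]. Lemma 3.2(iii) rests on Lovász's generic hyperplane theorem [9], applied much as Lovász and Yemini applied it to planar rigidity; see [10].

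## 6 Conclusion and Future Work

For large $d$ and $n\gg d^2$, the width of a Structural expansion is determined to leading order by how its inputs concentrate in subspaces. The threshold on $d$ in our proof is very large, of size $\exp(O(\epsilon^{-6}\log(1/\epsilon)))$. The result concerns representation and gives no bound on weight sizes or training time. We leave open the sharp constant in fixed dimension and the range $d\ll n\lesssim d^2$.

## Appendix A: Rank estimates for gated features

### A.1 Dominant exponentials

*Proof of Lemma 3.2(i) and (ii).* Choose a generator $x_L$ of each line $L$ carrying an index of $I$, with signs such that the open cone
$$\Omega=\{g\in V^*:g(x_L)>0\text{ for all }L\}$$
is nonempty. For $i$ on $L$, write $\bar u_i=\chi_i\alpha_ix_L$ with $\chi_i=\pm1$ and $\alpha_i>0$. The numbers $\gamma_i=\chi_i\beta_i$ are distinct. With $s=g(x_L)$,
$$y_i=\alpha_i^2\,a(x_L)\,s\,\bigl[\mathbf 1\{\chi_i=1\}-\chi_i\psi_i(s)\bigr],$$
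where, for large $s$,
$$\psi_i(s)=\sigma(-p(\alpha_is)-\gamma_i)=\sum_{\nu\ge1}(-1)^{\nu-1}e^{-\nu\gamma_i}e^{-\nu p(\alpha_is)}.$$
Call $(L,P)$ an *exponent* if $P(s)=\nu p(\alpha_is)$ for some $\nu\ge1$ and some $i$ on $L$. Collecting terms gives, for $c\in\mathbb R^I$ and all $g(x_L)$ large,
$$c\cdot y=B_c(a,g)+\sum_{(L,P)}c_{L,P}\,a(x_L)\,g(x_L)\,e^{-P(g(x_L))}.\tag{6}$$
Here $B_c$ is a bilinear form depending linearly on $c$. Each $c_{L,P}$ is a linear function of the coordinates of $c$ on $L$.

If all $c_{L,P}$ vanish, then $c=0$. For $\zeta>0$, the polynomial $\nu p(\alpha s)$ determines $\nu$ and $\alpha$. For each $L$ and $\alpha$, we then obtain a Vandermonde system in the distinct numbers $e^{-\gamma_i}$. For $\zeta=0$, a nonzero $c$ would give a linear relation among the meromorphic functions $\psi_i$ on some line. Among the terms present, take one with largest $\alpha_i$. Its pole $(-\gamma_i+\pi\sqrt{-1})/(\eta\alpha_i)$ belongs to no other term, a contradiction.

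Choose $g_0\in\Omega$ so that, for exponents on different lines, the polynomials $\lambda\mapsto P(\lambda g_0(x_L))$ have different leading coefficients. This excludes only countably many hyperplanes. Order all exponents by the eventual size of these polynomials as $\lambda\to\infty$. On a single line, the order does not depend on $g_0$. Only finitely many exponents have leading coefficient below a given bound, uniformly near $g_0$. Hence every $c\ne0$ has a least exponent with $c_{L,P}\ne0$, and that exponent remains least for all $g$ near $g_0$.

The space $C'=\{c\in C:B_c=0\}$ has dimension at least $\dim C-d^2$. Gaussian elimination gives a basis of $C'$ with distinct least exponents, each having coefficient one. The basis vectors whose least exponent lies on $L$ have independent sequences $(c_{L,P})_P$. Their number is therefore at most the number of indices on $L$. Label them by distinct indices on $L$. This defines $S$, the vectors $c^i$, and the pairs $(x_i,P_i)$, and proves (i).

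Fix $a$, and fix $g$ near $g_0$. Along $\lambda g$, every other exponent occurring in $c^i\cdot y$ exceeds $P_i(\lambda g(x_i))$ by a nonconstant polynomial in $\lambda$ with positive leading coefficient. The geometric series in (6) may be differentiated termwise. Thus, for some $\delta>0$,
$$e^{P_i(\lambda g(x_i))}\,\bigl[\mathcal D_\kappa(c^i\cdot y-\mu_i)\bigr](a,\lambda g)=O(e^{-\delta\lambda}).\tag{7}$$

The entries $e^{P_i(g(x_i))}\mathcal D_\kappa\mu_i$ are polynomials on $\Theta$. If one of their minors is not identically zero, choose $(a,g)$ at which it is nonzero, with $g$ near $g_0$. Along $(a,\lambda g)$ it is a nonzero polynomial in $\lambda$. The errors (7) change it by an exponentially small amount. The corresponding minor for the functions $c^i\cdot y$ is therefore nonzero for large $\lambda$. This proves (ii). ∎

### A.2 Independence of up and gate directions

We use the following theorem of Lovász [9], proved in full in [10, §§5–7]. Let $(E_i)_{i\in B}$ be finitely many nonzero subspaces of a finite-dimensional real vector space. For a generic linear hyperplane $H$,
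$$\dim\sum_{i\in B}(E_i\cap H)=\min_\Pi\sum_{B'\in\Pi}\Bigl(\dim\sum_{i\in B'}E_i-1\Bigr),\tag{8}$$
where $\Pi$ ranges over the partitions of $B$.

*Proof of Lemma 3.2(iii).* Write $a_i=a(x_i)$ and $g_i=g(x_i)$. Up to a nonzero factor, $d\mu_i$ is the vector
$$\bigl(g_ix_i,\ a_i(1-g_iP_i'(g_i))\,x_i\bigr)\in V\oplus V.\tag{9}$$
Call a subspace $E\subset V$ *full* if the span of these vectors contains $E\oplus E$ on a dense open set of parameters. Sums of full subspaces are full, so there is a largest one, $E$. It suffices to show that at most $d^2$ indices lie outside it.

A line carrying two indices of $S$ is full, since their polynomials $P_i'$ differ. The indices outside $E$ therefore lie on distinct lines. Suppose that there are more than $d^2$ of them. Choose a subspace $G$ of least dimension $D$ containing more than $D^2$ of them, and let $B$ be the set of those it contains. We show that $G$ is full, which is a contradiction. From now on we restrict $a$ and $g$ to $G$.

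Apply (8) to $E_i=\mathbb Rx_i\oplus\mathbb Rx_i$ and $H=\{(x,x'):a(x)=g(x')\}$. For generic $(a,g)$, the intersection $E_i\cap H$ is spanned by $(g_ix_i,a_ix_i)$. Suppose that these vectors have rank at most $2D-2$. Then $B$ has a partition into parts spanning dimensions $D_j$ with $\sum_j(2D_j-1)\le2D-2$. Each $D_j$ is less than $D$, so minimality gives
$$|B|\le\sum_jD_j^2\le\sum_j\frac{D_j+1}2(2D_j-1)\le D(D-1).$$
This is false. The vectors therefore have rank $2D-1$, and their annihilator is spanned by $(a,-g)$.

Now evaluate (9) at $(a,\tau g)$ and divide its first component by $\tau$. The resulting rows are
$$\bigl(g_ix_i,\ a_i(1-\tau P_i'(0)g_i+O(\tau^2))\,x_i\bigr),\qquad i\in B.$$
If $G$ is not full, their rank is $2D-1$ for all small $\tau$. They then have an analytic annihilating vector $(a,-g)+\tau(a',g')+O(\tau^2)$. The terms of order $\tau$ give
$$g_i\,a'(x_i)+a_i\,g'(x_i)+P_i'(0)\,a_ig_i^2=0.$$
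Put $\tilde x_i=P_i'(0)x_i$ and multiply by $P_i'(0)^2$. The equation says that the cubic form $ag^2$ agrees with the quadratic form $-ga'-ag'$ at every $\tilde x_i$.

The forms $ag^2$ with $(a,g)$ generic span all cubic forms. Hence every cubic form agrees with a quadratic form on these points. By induction on the degree, so does every polynomial without constant or linear terms. Such polynomials take arbitrary values at the distinct nonzero points $\tilde x_i$. Thus $|B|\le\binom{D+1}2\le D^2$, a contradiction. So $G$ is full. ∎

### A.3 Returning to actual channels

We prove the claim in Step 1 of Proposition 3.5: for a fixed list of clusters, $\dim W_z\ge\dim W_y$ for all $\lambda$ outside a discrete set.

*Proof.* Since $\sigma'=\sigma(1-\sigma)$, each derivative of $s\,\sigma(p(s)+\beta)$ is a polynomial in $s$ and $\sigma(p(s)+\beta)$, with coefficients independent of $\beta$. Let $(a_l,g_l)$ be the centers, and take a nonzero minor of the matrix of vectors spanning $W_y$. After clearing the sigmoid denominators, the corresponding minor for $z$ is a finite sum
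$$\sum_\nu M_\nu(\lambda)\,e^{-Q_\nu(\lambda)},\qquad Q_\nu(\lambda)=\sum_{l,i}\nu_{li}\,p(\lambda b_i+g_l(u_i)).\tag{10}$$
Here the $M_\nu$ are polynomials, and $\nu$ ranges over arrays of nonnegative integers. The same operation turns the minor for $y$ into
$$\sum_\nu M_\nu(0)\,e^{-Q_\nu(0)}\,e^{-\sum_{l,i}\nu_{li}\beta_i}\ne0.\tag{11}$$

Suppose that (10) vanishes identically, and group its terms by the polynomial $Q_\nu-Q_\nu(0)$. Comparing growth as $\lambda\to\infty$ shows that each group vanishes identically, in particular at $\lambda=0$. The number $\sum_{l,i}\nu_{li}\beta_i$ is the coefficient of $\lambda^{\deg p}$ in $Q_\nu$, so it is constant within a group. Each group therefore contributes zero to (11), a contradiction. Thus (10) is a nonzero analytic function, and its zeros are discrete. ∎
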